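\documentclass[pra,twocolumn,aps,amsmath,amssymb,10pt,nofootinbib]{revtex4-2}
\usepackage{mathrsfs}
\usepackage{hyperref}
\def\>{\rangle}
\def\<{\langle}
\newcommand{\map}[1]{\mathscr{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MED}{\mathrm{MED}}
\newcommand{\NCOM}{\mathrm{NCOM}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Proof{{\bf Proof.~}}
\def\qed{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A short proof of the properties of the mutual eigenspace disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The incompatibility of two sharp observables can be quantified by their mutual eigenspace disturbance (MED). Gao, Li, Mishra, Yan, Simonov, and Chiribella showed that the MED is measurable with a quantum switch, faithful, monotone under coarse-graining, a metric on von Neumann measurements, robust to noise, and maximal exactly for mutually unbiased bases. Here we derive all these results, including their state-dependent versions, from two elementary steps: the expansion of a square, and the comparison of three nested events in one probability distribution. The proof needs neither constrained optimization nor the spectral theory of products of projectors. It also removes the self-adjointness assumption under which robustness to noise was originally established.
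\end{abstract}

\maketitle

\emph{Introduction.}---In quantum theory, two observables generally cannot be measured together. This limitation underlies uncertainty relations, and it is also what makes steering and Bell nonlocality possible~\cite{invitation}. It is therefore useful to know how far a given pair of observables is from being compatible.

Existing answers are based on the noise that the pair can tolerate~\cite{designolle}, on the disturbance that one measurement causes to the other~\cite{mandayam}, and on norms of commutators~\cite{mordasewicz}. Gao \emph{et al.}~\cite{gao} proposed the mutual eigenspace disturbance (MED), which can be read off the control qubit of a quantum switch~\cite{switch}. The number of runs required is independent of the dimension $d$, whereas ordinary circuits with no access to the measurement outcomes need $\Omega(\sqrt d)$ calls to the devices~\cite{li}. The main result of Ref.~\cite{gao} consists of this link with the switch and of six structural properties of the MED, each proved there by a separate argument.

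Parts of this result are also known by other routes, when the reference state is maximally mixed. For two bases, the MED is then proportional to the chordal distance of Bengtsson \emph{et al.}~\cite{bengtsson}, which is maximal exactly for mutually unbiased bases (see also~\cite{zcv}). For arbitrary sharp observables, its square is an instance of Zanardi's averaged noncommutativity of two operator algebras~\cite{zanardi}, for which monotonicity and upper bounds are available.

In this paper we give a short, self-contained proof of the whole result. One identity yields the link with the switch, symmetry, faithfulness, the metric property, and robustness to noise. One chain of inequalities yields monotonicity, the upper bound, and the maximizers.

\emph{MED.}---Consider two sharp observables $A$ and $B$ on $\mathbb C^d$, with nonzero spectral projectors $(P_i)_{i=1}^{k_A}$ and $(Q_j)_{j=1}^{k_B}$. They are \emph{compatible} if $[P_i,Q_j]=0$ for all $i,j$; for sharp observables this is equivalent to joint measurability~\cite{hw}. Their dephasing channels are $\map A(X):=\sum_iP_iXP_i$ and $\map B(X):=\sum_jQ_jXQ_j$. A \emph{coarse-graining} of $A$ has projectors $P'_k=\sum_{i:f(i)=k}P_i$, for some function $f$. A \emph{von Neumann measurement} has projectors of rank one. We identify it with its dephasing channel, that is, we ignore the labels of its outcomes.

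For a density matrix $\rho$, the generalized MED~\cite{gao} is
\begin{align}\label{med}
\MED_\rho(\map A,\map B):=\sqrt{1-\operatorname{Re}\Tr[\rho\,G_{AB}]}\,,
\end{align}
where
\begin{align}\label{G}
G_{AB}:=\sum_{i,j}P_iQ_jP_iQ_j\,.
\end{align}
The MED proper is $\MED:=\MED_{I/d}$. We write $\|X\|_\rho^2:=\Tr[\rho X^\dag X]$. This is the squared Hilbert--Schmidt norm of $X\sqrt\rho$, so $\|\cdot\|_\rho$ is a Euclidean norm when $\rho$ is invertible. Two channels $\map C$ and $\map D$, with Kraus operators $(C_a)$ and $(D_b)$, have noncommutativity
\begin{align}\label{ncom}
\NCOM_\rho(\map C,\map D):=\sqrt{\frac12\sum_{a,b}\big\|[C_a,D_b]\big\|_\rho^2}\,.
\end{align}

We call $\map C$ and $\map D$ \emph{noisy measurements} of $A$ and $B$ if their Kraus operators can be indexed as $C_{is}$ and $D_{jt}$ so that
\begin{align}
E_i&:=\sum_sC_{is}^\dag C_{is}=(1-\lambda)P_i+\lambda p_iI\,,\label{E}\\
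F_j&:=\sum_tD_{jt}^\dag D_{jt}=(1-\mu)Q_j+\mu q_jI\,,\label{F}
\end{align}
for some $\lambda,\mu\in[0,1)$ and probability distributions $(p_i)$, $(q_j)$.

We collect the main result of Ref.~\cite{gao} in a single statement, in the generality of Appendix A of that paper.

\begin{theorem}\label{main}
For every density matrix $\rho$ and all sharp observables $A$ and $B$,
\begin{align}\label{equal}
\MED_\rho(\map A,\map B)=\NCOM_\rho(\map A,\map B)\,.
\end{align}
Moreover, the following properties hold.
\begin{enumerate}
\item {\em Symmetry and nonnegativity.} One has $\MED_\rho(\map A,\map B)=\MED_\rho(\map B,\map A)\ge0$.
\item {\em Faithfulness.} If $\rho$ is invertible, then $\MED_\rho(\map A,\map B)>0$ exactly when $A$ and $B$ are incompatible.
\item {\em Monotonicity.} If $\rho$ commutes with $A$, then coarse-graining $A$ does not increase $\MED_\rho(\map A,\map B)$.
\item {\em Metric property.} If $\rho$ is invertible, then $\MED_\rho$ is a metric on von Neumann measurements.
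\item {\em Robustness to noise.} Let $\rho$ be invertible, and let $\map C,\map D$ be noisy measurements of $A,B$. If $A$ and $B$ are incompatible, then $\NCOM_\rho(\map C,\map D)>0$. The converse holds if the $C_{is}$ are functions of $A$ and the $D_{jt}$ are functions of $B$.
\item {\em Maximality.} One has
\begin{align}\label{bound}
\MED(\map A,\map B)\le\sqrt{1-\frac1{\min\{k_A,k_B\}}}\,.
\end{align}
The value $\sqrt{1-1/d}$ is reached exactly when $A$ and $B$ are nondegenerate and have mutually unbiased eigenbases.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{AppA}. The hypotheses on $\rho$ are those of Ref.~\cite{gao}, and $\rho=I/d$ satisfies all of them. Property 5 is stronger than in Ref.~\cite{gao}, where one of the two channels must be self-adjoint. Its converse part covers the noise model used there for clustering. Some restriction is needed for the converse: a qubit measurement of $Z$ followed by a bit flip has nonzero noncommutativity with the plain measurement of $Z$.

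The idea of the proof is to read the operator $G_{AB}$ in two ways. First, whenever $G_{AB}=\sum_\alpha X_\alpha^\dag Y_\alpha$ for two families of Kraus operators, the MED is a Euclidean distance between the families. The choice $(Q_jP_i)$, $(P_iQ_j)$ gives Eq.~(\ref{equal}). For von Neumann measurements there is another choice, in which one family depends only on $A$ and the other only on $B$, and this gives the metric property.

Second, the diagonal entries of $G_{AB}$ in an eigenbasis of $A$ are probabilities. Prepare a basis vector, measure $B$, and then measure in the original basis. Returning to the same vector implies returning to the same eigenspace, which in turn implies returning to the same coarse-grained eigenspace. The first implication gives the upper bound, and the second gives monotonicity.

\emph{Experimental setup.}---The quantum switch of $\map C$ and $\map D$ acts on the system and a control qubit, with Kraus operators~\cite{switch}
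\begin{align}
S_{ab}=C_aD_b\otimes|0\>\<0|+D_bC_a\otimes|1\>\<1|\,.
\end{align}
In the protocol of Ref.~\cite{gao}, the input is $\rho\otimes|+\>\<+|$ and the control is finally measured in the basis $|\pm\>=(|0\>\pm|1\>)/\sqrt2$. Since
\begin{align}
(I\otimes\<-|)\,S_{ab}\,(I\otimes|+\>)=\tfrac12[C_a,D_b]\,,
\end{align}
the outcome ``$-$'' has probability $p_-=\frac12\NCOM_\rho(\map C,\map D)^2$. For dephasing channels, Eq.~(\ref{equal}) then gives
\begin{align}
\MED_\rho(\map A,\map B)=\sqrt{2p_-}\,.
\end{align}
Consequently, in every dimension, $\lceil2\epsilon^{-2}\ln(2/\delta)\rceil$ runs determine the MED to within $\epsilon$, except with probability at most $\delta$. Appendix~\ref{AppB} proves this, and explains why the smaller constant quoted in Ref.~\cite{gao} applies to $p_-$ but not to the MED.

\emph{Conclusions and outlook.}---The properties of the MED follow from its being both a distance between Kraus families and, after squaring, the probability that a label changes. Appendix~\ref{AppC} compares this argument with earlier ones and gives the origin of its ingredients. Our identity also applies to families of longer products of Kraus operators. It may therefore help with the extension to three or more observables proposed in Ref.~\cite{gao}.

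\appendix

\section{Proof of the properties of the MED}\label{AppA}

Call a finite family of operators $(X_\alpha)$ \emph{normalized} if $\sum_\alpha X_\alpha^\dag X_\alpha=I$.

\begin{lemma}\label{square}
If $(X_\alpha)$ and $(Y_\alpha)$ are normalized, then
\begin{align}
\frac12\sum_\alpha\|X_\alpha-Y_\alpha\|_\rho^2
=1-\operatorname{Re}\Tr\Big[\rho\sum_\alpha X_\alpha^\dag Y_\alpha\Big]\,.
\end{align}
\end{lemma}

\Proof Expand the squares, and use $\sum_\alpha\|X_\alpha\|_\rho^2=\sum_\alpha\|Y_\alpha\|_\rho^2=1$. \qed

{\bf Symmetry, nonnegativity, and faithfulness.} Let $\map C$ be any channel, with adjoint $\map C^\dag(X):=\sum_aC_a^\dag XC_a$. The families $(Q_jC_a)$ and $(C_aQ_j)$ are normalized, being Kraus families of $\map B\circ\map C$ and $\map C\circ\map B$. Lemma~\ref{square} gives
\begin{align}\label{key}
\NCOM_\rho(\map C,\map B)^2=1-\operatorname{Re}\sum_j\Tr\big[\rho\,\map C^\dag(Q_j)\,Q_j\big]\,.
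\end{align}
For $\map C=\map A$, this shows that the radicand in Eq.~(\ref{med}) is nonnegative and that Eq.~(\ref{equal}) holds. Properties 1 and 2 follow, because the expression~(\ref{ncom}) is symmetric and, for invertible $\rho$, vanishes exactly when all the commutators do.

\medskip

{\bf Monotonicity under coarse-graining.} Suppose that $\rho$ commutes with $A$, and take a common orthonormal eigenbasis $(|n\>)_{n=1}^d$. Write $\rho|n\>=r_n|n\>$, and let $\ell(n)$ be the label for which $P_{\ell(n)}|n\>=|n\>$. Draw a pair $(m,n)$ with probability
\begin{align}\label{w}
w(m,n):=r_n\sum_j|\<m|Q_j|n\>|^2\,.
\end{align}
This is a probability distribution, since $\sum_mw(m,n)=r_n$. Using $P_{\ell(n)}=\sum_{m:\ell(m)=\ell(n)}|m\>\<m|$, we get
\begin{align}
1-\MED_\rho(\map A,\map B)^2&=\sum_{n,j}r_n\<n|Q_jP_{\ell(n)}Q_j|n\>\nonumber\\
&=\Pr[\ell(m)=\ell(n)]\,.\label{prob}
\end{align}
For a coarse-graining of $A$ we can keep the same basis and the same $w$, and replace $\ell$ by $f\circ\ell$. By inclusion of events,
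\begin{align}
\Pr[f(\ell(m))=f(\ell(n))]&\ge\Pr[\ell(m)=\ell(n)]\nonumber\\
&\ge\Pr[m=n]\,.\label{chain}
\end{align}
The first inequality is Property 3. The second will give Property 6.

\medskip

{\bf Metric on von Neumann measurements.} Fix any orthonormal basis $(|n\>)$, the same for all measurements. A rank-one projector satisfies $PXP=\Tr[PX]\,P$. Hence $\map A(|m\>\<n|)=\sum_i\<n|P_i|m\>\,P_i$, likewise for $\map B$, and
\begin{align}
\sum_{m,n}\map A(|m\>\<n|)^\dag\,\map B(|m\>\<n|)&=\sum_{i,j}\Tr[P_iQ_j]\,P_iQ_j\nonumber\\
&=G_{AB}\,.
\end{align}
Since $G_{AA}=G_{BB}=I$, the same equation shows that both families on the left are normalized. Lemma~\ref{square} gives
\begin{align}\label{metric}
\MED_\rho(\map A,\map B)^2=\frac12\sum_{m,n}\big\|(\map A-\map B)(|m\>\<n|)\big\|_\rho^2\,.
\end{align}
For invertible $\rho$, the right-hand side is a squared Euclidean norm of the linear map $\map A-\map B$. This proves Property 4.

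\medskip

{\bf Robustness to noise.} Suppose that $\rho$ is invertible and $\NCOM_\rho(\map C,\map D)=0$. Then $D_{jt}C_a=C_aD_{jt}$ for all $j,t$ and all $a=(i,s)$, so
\begin{align}
\map C^\dag(F_j)&=\sum_{a,t}(D_{jt}C_a)^\dag D_{jt}C_a\nonumber\\
&=\sum_{a,t}(C_aD_{jt})^\dag C_aD_{jt}=F_j\,.\label{fixed}
\end{align}
As $\map C^\dag(I)=I$ and $\mu<1$, it follows that $\map C^\dag(Q_j)=Q_j$. The right-hand side of Eq.~(\ref{key}) is then zero, so $Q_j$ commutes with every $C_a$. Being Hermitian, $Q_j$ also commutes with every $C_a^\dag$, and hence with $E_i$. As $\lambda<1$, it commutes with $P_i$.

Conversely, if $A$ and $B$ are compatible, then every function of $A$ commutes with every function of $B$. For Kraus operators of this form, all terms in Eq.~(\ref{ncom}) vanish. This proves Property 5.

\medskip

{\bf Maximality for mutually unbiased bases.} Take $\rho=I/d$ in Eq.~(\ref{w}). For each $n$, the $k_B$ numbers $\<n|Q_j|n\>$ add up to one. Therefore
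\begin{align}
\Pr[m=n]&=\frac1d\sum_{n,j}\<n|Q_j|n\>^2\nonumber\\
&=\frac1{k_B}+\frac1d\sum_{n,j}\Big(\<n|Q_j|n\>-\frac1{k_B}\Big)^2\,.\label{collision}
\end{align}
By Eqs.~(\ref{prob}) and~(\ref{chain}), $\MED(\map A,\map B)^2\le1-1/k_B$. Symmetry gives Eq.~(\ref{bound}).

In particular, the value $\sqrt{1-1/d}$ requires $k_A=k_B=d$. In that case $\ell$ is injective, so $1-\MED(\map A,\map B)^2=\Pr[m=n]$. By Eq.~(\ref{collision}), this equals $1/d$ exactly when $\<n|Q_j|n\>=1/d$ for all $n,j$, which is the definition of mutually unbiased bases. This proves Property 6 and completes the proof of Theorem~\ref{main}. \qed

\section{Sample complexity}\label{AppB}

Let $S$ count the outcomes ``$-$'' in $N$ independent runs, so that $S$ is binomial with parameters $N$ and $p_-$. Hoeffding's inequality~\cite{hoeffding} states that $\Pr[|S/N-p_-|\ge\epsilon]\le2e^{-2N\epsilon^2}$. Thus $N\ge\ln(2/\delta)/(2\epsilon^2)$ runs suffice to estimate $p_-$, as shown in Appendix C of Ref.~\cite{gao}.

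The main text of Ref.~\cite{gao} quotes the same number for $M:=\sqrt{2p_-}$, whose corresponding estimate is $\hat M:=\sqrt{2S/N}$. Here the constant has to be changed. For $\epsilon=0.1$ and $\delta=0.01$ the formula gives $N=265$. Two suitable qubit bases have $p_-=0.01$, and so $M>0.14$. Yet $\hat M=0$ with probability $0.99^{265}>0.06$.

A valid replacement is the following bound, which goes back to Okamoto~\cite{okamoto}.

\begin{lemma}
For every $\epsilon>0$, one has $\Pr[|\hat M-M|>\epsilon]\le2e^{-N\epsilon^2/2}$.
\end{lemma}

\Proof If $M=0$, then $\hat M=0$. Otherwise, put $r=M+\epsilon$ for the tail $\hat M>r$, and $r=M-\epsilon$ for the tail $\hat M<r$. The latter tail is empty unless $r>0$, so we may assume $z:=r/M>0$. On the tail in question, $z^{S-Nr^2/2}\ge1$. By Markov's inequality and two uses of $x\le e^{x-1}$, its probability is at most
\begin{align}
&z^{-Nr^2/2}\Big[1+\frac{M^2}2(z-1)\Big]^N\nonumber\\
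&\qquad\le\exp\Big\{\frac N2\big[r^2(z^{-1}-1)+M^2(z-1)\big]\Big\}\nonumber\\
&\qquad=e^{-N(r-M)^2/2}\,.
\end{align}
Adding the two tails gives the claim. \qed

\section{Comparison with other proofs}\label{AppC}

{\bf The original proof.} Appendix A of Ref.~\cite{gao} uses six lemmas and a proposition, together with separate arguments for Properties 1, 2, and 5. Property 6 alone takes four lemmas. They rely on the diagonalizability of products of positive matrices, on a rank count, and on a minimization over the eigenvalues of $P_iQ_j$ by Lagrange multipliers. Here these steps are replaced by the second inequality in Eq.~(\ref{chain}) and by Eq.~(\ref{collision}). For Property 5, the original argument passes to a second Kraus representation, which is where self-adjointness enters. Here we reuse Eq.~(\ref{key}) instead.

Two of our formulas have counterparts in Ref.~\cite{gao}. Equation~(\ref{prob}) is a discrete form of the experiment that motivates the MED there. Equation~(\ref{metric}) is equivalent to the Choi-operator formula in Lemma 1 of that paper; only its derivation is shorter.

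\medskip

{\bf Other related arguments.} For $\rho=I/d$, statements equivalent to Eq.~(\ref{equal}), Properties 1--4, and Eq.~(\ref{bound}) are special cases of Zanardi's results~\cite[Props.~2 and 5]{zanardi}. These concern general operator algebras, and use Haar averages, the swap operator on two copies of the system, and the block decomposition of an algebra. They do not address other reference states or noisy instruments. The idea of deducing an upper bound from monotonicity appears there, with one algebra enlarged to the full matrix algebra. Equation~(\ref{chain}) refines $A$ only as far as an eigenbasis, and so retains the equality case.

The probability that a pure state survives a projective measurement is the sum of the squared outcome probabilities. This fact, which underlies Eq.~(\ref{collision}), was used by Mandayam and Srinivas for a different measure of disturbance~\cite{mandayam}. For two bases, the sum of squares in the last line of Eq.~(\ref{collision}) is the one in the chordal distance~\cite{bengtsson}. The passage from $\map C^\dag(F_j)=F_j$ to commutativity follows Heinosaari and Wolf~\cite[Sec.~3.1 and Prop.~3]{hw}. Equation~(\ref{fixed}) connects their argument to the noncommutativity. None of these results is assumed in Appendix~\ref{AppA}. Our contribution is the reduction of the entire theorem to Lemma~\ref{square} and Eq.~(\ref{chain}).

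\medskip

{\bf Equality for degenerate observables.} The proof also determines all pairs that saturate Eq.~(\ref{bound}). Assume $k_B\le k_A$. The second inequality in Eq.~(\ref{chain}) is tight exactly when every block $P_iQ_jP_i$ is diagonal. The last sum in Eq.~(\ref{collision}) vanishes exactly when all diagonal entries of each $Q_j$ equal $1/k_B$. Hence the bound is saturated if and only if
\begin{align}\label{mum}
P_iQ_jP_i=\frac{P_i}{k_B}\qquad\forall i,j\,.
\end{align}
For $k_A=k_B$, the same condition then holds with $A$ and $B$ exchanged, and we obtain the mutually unbiased measurements of Ref.~\cite{tavakoli}.

For $k_A\ne k_B$, saturation does not force $\Tr[P_iQ_j]$ to be constant, contrary to an auxiliary statement in Lemma 5 of Ref.~\cite{gao}. For example, take two qubits, with $Q_\pm=|\pm\>\<\pm|\otimes I$ and with $P_1,P_2,P_3$ equal to $|0\>\<0|\otimes I$, $|10\>\<10|$, $|11\>\<11|$. Then Eq.~(\ref{mum}) holds, while the traces are $1$, $1/2$, and $1/2$. The six properties are unaffected, since that statement is used there only for $k_A=k_B=d$.

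\end{document}
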